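# Neural Networks with Weight Matrices of Low Displacement Rank Reproduce Dense Training at Near-Linear Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Low displacement rank (LDR) matrices reduce the cost of a layer of width $n$ from $n^2$ to nearly $n$. Approximation theorems say what the resulting networks can represent, but not whether training finds what a dense network would have learned. We prove that it does, for layers that are sums of polylogarithmically many matrices of displacement rank one with fixed complex multipliers. For any fixed depth and number of gradient steps, with analytic activations and arbitrary batches of polynomial size, back-propagation on this network reproduces the predictions and feature kernels of the dense network of the same width within $\tilde O(n^{-1/2})$. The result holds in the feature-learning regime. Up to logarithms, the error is that between two independent dense runs, and the storage is optimal. For polynomial activations and losses, $O(n)$ parameters suffice and the expected predictions agree exactly at every width. With real multipliers, the same architecture needs about $n^{3/2}$ parameters.

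## 1 Introduction

A fully connected layer of width $n$ stores $n^2$ weights and uses all of them on every example. Structured matrices offer a way to avoid this cost during both training and inference.

**LDR Neural Networks:** Circulant, Toeplitz and other LDR matrices have $O(n)$ parameters and fast multiplication algorithms. Networks built from them can be trained from scratch, often with little loss of accuracy [2, 3]. Zhao et al. [1] asked for a mathematical guarantee that such networks are as effective as uncompressed ones. They established universal approximation and error bounds, and derived a back-propagation algorithm.

**Motivation of This Work:** The construction in [1] places one prescribed neuron in each $n\times n$ LDR block and switches off the other $n-1$. It therefore saves no parameters over the dense network that it imitates. It also does not describe the outcome of training. The practical question concerns a dense network and an LDR network *of the same width*, trained on the same data. Do they learn the same function?

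The obstacle is weight sharing. An update meant for one connection changes many others, and the activation function turns this interference into a bias. Averaging $R$ independent structured matrices can leave a bias of order $1/R$, however wide the network is. We show that suitable complex multipliers cancel the bias to arbitrarily high order, in the initialization and in all updates at once.

**Technical Preview and Contributions:** Our layers have the form
$$W=\sum_{j=1}^{R}c_j\,D_jC_jE_j .$$
The circulant matrices $C_j$ are trained. The diagonal matrices $D_j,E_j$ are random and frozen. The multipliers do not depend on the data, and satisfy $\sum_jc_j^2=1$ and $\sum_jc_j^4=\dots=\sum_jc_j^{2K}=0$. Training uses the usual back-propagation formulas in complex arithmetic, with the learning rates of the dense network.

- With polylogarithmic $R$, the trained predictions and feature kernels are within $\tilde O(n^{-1/2})$ of the dense ones (Theorem 5.2). Storage and time per example are $\tilde O(n)$. We make no distributional or non-degeneracy assumption on the data. Batches may be much larger than $n$, so the dense updates may have full rank.
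- For polynomial activations and losses, a constant $R$ suffices. This gives $O(n)$ parameters, $O(n\log n)$ time per example, and exact equality of expected predictions (Corollary 4.1, Theorem 5.3).
- For bounded activations, the trained model converts into a real LDR network with $\tilde O(n)$ parameters, at integrated squared distance $\tilde O(1/n)$ from the trained dense network (Theorem 6.1).
- No method reaches this accuracy with substantially less storage, and real multipliers require $R=\tilde\Omega(\sqrt n)$ (Theorems 6.2 and 6.3).

As in the infinite-width theory of feature learning [9], the depth and the number of steps are fixed while $n$ grows. The exponents of the logarithms depend on them.

**Outline:** Section 2 discusses earlier work, and Section 3 defines the networks and the problem. Section 4 constructs the multipliers. Section 5 proves the error bounds. Section 6 gives the real form and the lower bounds, and Section 7 concludes.

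## 2 Related Work

***LDR Matrices in Neural Networks:*** Circulant layers with a frozen random diagonal come from Cheng et al. [2], and Toeplitz-like layers from Sindhwani et al. [3]. Theory following [1] has addressed capacity [4] and representation by products of structured factors [5, 6]. Fastfood [7] approximates a fixed kernel with untrained structured features. Closest to our question, Qiu et al. [8] derive learning-rate scalings for structured layers and compare them with dense layers experimentally.

***Training Dynamics & Universality:*** We use the maximal update scaling of Yang and Hu [9]. Golikov and Yang [10] extended its limit to independent non-Gaussian weights. Universality of first-order iterations is known for many structured matrices [11, 12], but there the matrix is not trained. Quantitative limits of dense training are available in the kernel regime [13] and for residual networks [14].

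Two lines of work reduce the cost of the dynamics. Lu [15] simulates $m$ products with a Gaussian matrix in time $O(nm^2)$, which helps when there are few examples. Wang et al. [16] preserve training dynamics by matching moments of neurons of fixed dimension, whereas our neurons have $n$ weights each. We know of no earlier method that reproduces deep feature learning on large batches to accuracy $\tilde O(n^{-1/2})$ at near-linear cost.

***Bias Cancellation & Moment Matching:*** Complex noise was used to remove the bias of analytic functions by Stefanski [17], and later in streaming algorithms [18]. Complex coefficients with vanishing power sums occur in high-order splitting methods [19]. Averaging moment-matching blocks and replacing them one at a time is a form of Lindeberg's method used for pseudorandom generators [20, 21]. We borrow these ideas. What makes them applicable here is a joint moment identity for a layer and its update rule (Theorem 4.1), together with a bound on the whole training run in a complex neighborhood (Theorem 5.1).

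## 3 Preliminaries on LDR Matrices and Neural Networks

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\circ$ for the entrywise product. Transposes and the pairing $\langle M,M'\rangle=\sum_{i,k}M_{ik}M'_{ik}$ involve no complex conjugation.

### 3.1 Matrix Displacement

The displacement rank of $M$ for operators $(A,B)$ is the rank of $M-AMB$. Let $S$ be the cyclic shift, $(Su)_k=u_{k-1}$ with indices modulo $n$. Let $Z_0$ be $S$ with its corner entry set to zero. A circulant matrix is $C=\sum_{s=0}^{n-1}w_sS^s$.

**Lemma 3.1.** *If $D,E$ are invertible diagonal matrices and $C$ is circulant, then $M=DCE$ has displacement rank at most one for $A=DSD^{-1}$ and $B=E^{-1}Z_0^TE$. These operators satisfy $A^n=I$ and $B^n=0$.*

*Proof.* Since $SCS^T=C$, we have $M-AMB=DSC(S-Z_0)^TE$, and $S-Z_0$ has rank one. Also $S^n=I$ and $Z_0^n=0$. ∎

Let $F_{k\ell}=n^{-1/2}e^{-2\pi\mathrm ik\ell/n}$ be the Fourier matrix, so that $F^{-1}=\bar F$. Then
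$$Cu=\bar F\big[(Fg)\circ(Fu)\big],\qquad g=\sqrt n\,w. \tag{1}$$
For $C^T$, replace $Fg$ by $\bar Fg$. Define a linear operator on matrices by
$$\Pi_{D,E}(M)=\sum_{s=0}^{n-1}\langle DS^sE,M\rangle\,DS^sE. \tag{2}$$
If $d,e$ are the diagonals of $D,E$, its entry at position $((i,k),(i',k'))$ is $d_id_{i'}e_ke_{k'}\mathbf 1[i-k=i'-k']$. Diagonalizing $S$ and summing over $s$ gives
$$\tfrac1n\,\Pi_{D,E}(pq^T)\,u=D\bar F\big[(FDp)\circ(\bar FEq)\circ(FEu)\big]. \tag{3}$$
The formula for $\frac1n\Pi_{D,E}(pq^T)^Tu$ is obtained by exchanging $(D,p)$ with $(E,q)$.

### 3.2 LDR Neural Networks

For an input $x^0=x\in[-1,1]^n$, the network with $L$ hidden layers is
$$h^l=W^lx^{l-1}+\theta^l,\qquad x^l=\sigma(h^l),\qquad G(x)=\tfrac1n\alpha^Tx^L .$$
A training example is an input $x$ together with a loss function $\varphi$, such as $\varphi(z)=(z-y)^2/2$. Back-propagation computes
$$\delta^L=\varphi'(G(x))\,\alpha\circ\sigma'(h^L),\qquad \delta^l=\sigma'(h^l)\circ(W^{l+1})^T\delta^{l+1}.$$
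Write $\mathrm{Avg}$ for the average over the current batch. The derivative of the batch loss with respect to $W^l$ is $\nabla^l=\frac1n\mathrm{Avg}\,\delta^l(x^{l-1})^T$. The entries of $\alpha$ and $\theta^l$ start as independent $N(0,1)$ variables, and step $t$ updates them by
$$\alpha\leftarrow\alpha-\eta_t\,\mathrm{Avg}\,x^L,\qquad \theta^l\leftarrow\theta^l-\eta_t\,\mathrm{Avg}\,\delta^l .$$

In the **dense network**, $W^l$ starts with independent $N(0,1/n)$ entries, and $W^l\leftarrow W^l-\eta_t\nabla^l$. In this scaling, hidden features move by order one [9].

In the **LDR network**, $W^l=\sum_{j\le R}c_jD_j^lC_j^lE_j^l$. The frozen diagonal entries are independent $N(0,1)$. The coefficients $w^l_{j,s}$ of $C^l_j$ start as independent $N(0,1/n)$ and follow the chain rule:
$$w^l_{j,s}\leftarrow w^l_{j,s}-\eta_t\,c_j\langle D^l_jS^sE^l_j,\nabla^l\rangle .$$
For one example and one $j$, these $n$ updates form a cyclic correlation. Training thus takes $O(LRn\log n)$ operations per example and $O(LRn)$ memory.

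The proofs interpolate between the two networks, so we put them in a common form.

**Definition 3.1.** A *circulant branch* is a pair $(X,\Pi)=(DCE,\Pi_{D,E})$, initialized as above. A *dense branch* is a pair $(X,\mathrm{Id})$, where $X$ has independent $N(0,1/n)$ entries. Give each layer an independent copy of a list of independent branches. For a multiplier vector $c$, set
$$W_0^l(c)=\sum_jc_jX_j^l,\qquad \Pi^l(c)=\sum_jc_j^2\,\Pi_j^l,\qquad W^l_{t+1}=W^l_t-\eta_t\,\Pi^l(c)(\nabla^l_t). \tag{4}$$

If all branches are circulant, (4) is exactly LDR training. If all are dense and $c$ is a real unit vector, it is dense training. We let $\omega$ denote the standard Gaussian vector that collects the initial $\alpha$ and $\theta^l$, the vectors $d,e,g$ of every circulant branch, and the entries of $\sqrt nX$ for every dense branch.

### 3.3 Problem Statement

Fix $L$, the number of steps $T$, and constants $\kappa,\beta_0>0$. We assume:

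- Each of $\sigma,\sigma',\varphi'$ is real on $\mathbb R$, holomorphic on the strip $|\mathrm{Im}\,z|<\kappa$, and bounded there by $\beta_0(1+|z|)^{\beta_0}$.
- The step sizes lie in $[0,\beta_0]$. The batches are fixed independently of $\omega$ and have at most $n^{\beta_0}$ examples each.

This covers the logistic sigmoid, tanh, softplus and GELU, with squared or logistic loss and bounded labels. In the *polynomial case*, $\sigma$ and every $\varphi'$ are polynomials, and we evaluate them on all of $\mathbb C$.

An *observable* $f$ is either a prediction $G_t(x)$ or a feature kernel $\frac1nx_t^l(x)^Tx_t^l(x')$, at a time $t\le T$ and at fixed test inputs. Our task is to make $f^{\rm LDR}-f^{\rm dense}$ as small as possible with few branches. The natural target is $n^{-1/2}$. Two independent dense networks already differ by that much at initialization, where $G_0(x)$ is conditionally $N(0,|x^L|^2/n^2)$.

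Implied constants depend only on $L,T,\kappa,\beta_0$, and in estimates $n$ is sufficiently large. *Polylogarithmic* means at most $(\log n)^{O(1)}$, and $\tilde O,\tilde\Omega$ hide such factors. Put $\tau=\log^2n$. An event is *overwhelming* if it fails with probability at most $n^{O(1)}e^{-\tau^2/4}$. An intersection of $n^{O(1)}$ such events is overwhelming.

Substitute $W_t=W_0-\sum_{s<t}\eta_s\Pi(\nabla_s)$ everywhere, and represent scalars by constant vectors. An observable is then computed from the inputs and the initial $\alpha,\theta^l$ in $O(1)$ rounds, each producing $n^{O(1)}$ vectors by the following operations:

- **(O1)** real linear combinations whose coefficients have total modulus $O(1)$, entrywise products, and replacing each entry by the mean of all entries;
- **(O2)** entrywise application of $\sigma$, $\sigma'$ or $\varphi'$;
- **(O3)** $u\mapsto W_0^lu$ and, for $l\ge2$, $u\mapsto(W_0^l)^Tu$;
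- **(O4)** $(p,q,u)\mapsto\frac1n\Pi^l(pq^T)u$ or $\frac1n\Pi^l(pq^T)^Tu$.

We call this computation the *run*. It depends on the branches only through $(W_0,\Pi)=(W_0^l,\Pi^l)_{l\le L}$. Outside the polynomial case, a vector of the run is undefined if an argument of (O2) needed to compute it leaves the strip.

## 4 The Moment Matching Property of LDR Neural Networks

We first construct nearly real multipliers with vanishing power sums. We then show that they make a sum of circulant branches agree with one dense branch in all low moments.

**Lemma 4.1.** *For integers $K\ge1$ and $J\ge4K^2$ there is $\gamma\in\mathbb C^{J+K}$ with*
$$\sum_j\gamma_j^2=1,\qquad\sum_j\gamma_j^{2m}=0\quad(2\le m\le K),\qquad|\gamma|^2\le2,\qquad|\mathrm{Im}\,\gamma|^2\le\frac{2K}{\sqrt J}.$$

*Proof.* Put $r=J^{-1/2}$, $p_1=0$ and $p_m=-J^{1-m}$ for $2\le m\le K$. Then $|p_m|\le r^m$. Define $s_0=1$ and
$$m\,s_m=\sum_{k=1}^m(-1)^{k-1}s_{m-k}\,p_k .$$
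By induction, $|s_m|\le r^m$. Let $z_1,\dots,z_K$ be the roots of $\sum_{m=0}^K(-1)^ms_mz^{K-m}$. By Newton's identities, $\sum_kz_k^m=p_m$ for $1\le m\le K$.

When $|z|\ge2r$, the leading term of this polynomial exceeds the sum of the others in modulus. Hence $|z_k|\le2r$. Take $\gamma$ to consist of $J$ copies of $r$ and one square root of each $z_k$. The last $K$ entries have squared norm at most $2Kr\le1$, and all four claims follow. ∎

Give each entry of $W_0$ weight one and each entry of $\Pi$ weight two. The *weighted degree* of a monomial is the sum of the weights of its factors.

**Theorem 4.1.** *Let $(W_0(\gamma),\Pi(\gamma))$ be formed from circulant branches, with $\gamma$ as in Lemma 4.1. Every polynomial of weighted degree at most $2K+1$ in its entries has the same expectation as when each layer is a single dense branch with multiplier one.*

*Proof.* Layers are independent, so it suffices to treat one layer. By independence of $d,e,w$, a circulant branch satisfies
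$$\mathbb E\,X_{ik}X_{i'k'}=\tfrac1n\mathbf 1[i=i',\,k=k'],\qquad \mathbb E\,\Pi=\mathrm{Id}. \tag{5}$$
For linear forms $\xi$ and $\Xi$, consider the formal power series
$$\Psi(\zeta)=\mathbb E\exp\big(\zeta\,\xi(X)+\zeta^2\,\Xi(\Pi)\big),$$
where the expectation is taken coefficient by coefficient. The map $w\mapsto-w$ negates $X$ and fixes $\Pi$, so $\Psi$ is even. Write $\log\Psi=\sum_{m\ge1}a_m\zeta^{2m}$, where $a_1=\frac12\mathbb E\,\xi(X)^2+\mathbb E\,\Xi(\Pi)$. By (5), the corresponding series of a dense branch is exactly $\exp(a_1\zeta^2)$.

By (4) and independence, the series of $(W_0(\gamma),\Pi(\gamma))$ is
$$\prod_j\Psi(\gamma_j\zeta)=\exp\Big(\sum_{m\ge1}a_m\zeta^{2m}\sum_j\gamma_j^{2m}\Big)\equiv\exp(a_1\zeta^2)\pmod{\zeta^{2K+2}}.$$
The coefficient of $\zeta^k$ is a polynomial in the coefficients of $\xi$ and $\Xi$. Its own coefficients are the moments of weighted degree $k$, up to fixed positive factors. Comparing them proves the theorem. ∎

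**Corollary 4.1.** *In the polynomial case there are $R=O(1)$ multipliers, independent of $n$ and of the data, such that $\mathbb Ef^{\rm LDR}=\mathbb Ef^{\rm dense}$ for every observable and every $n$.*

*Proof.* The run has $O(1)$ rounds of operations of bounded degree. Given the initial $\alpha$ and $\theta^l$, every observable is therefore a polynomial in $(W_0,\Pi)$ of weighted degree at most $2K$, for some $K=O(1)$. Take $J=4K^2$ and $c=\gamma$. ∎

## 5 Error Bounds on Trained LDR Neural Networks

Matching moments is not enough. Complex fluctuations could be large while canceling in expectation, or could drive a neuron into a pole of $\sigma$. We must bound every coordinate of the run, although all its vectors depend on the same reused randomness. Gaussian concentration will control the fluctuations, and two exact symmetries will control the centers.

**Definition 5.1.** A run is *$\Lambda$-regular* if it is defined, all entries of $W_0$, of $\Pi$ and of its vectors have modulus at most $\Lambda$, and every argument of (O2) has imaginary part at most $\log^{-3}n$ in modulus.

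**Lemma 5.1.** *If a complex function $y(\omega)$ is $\lambda$-Lipschitz on an event $\Omega$, there is $m\in\mathbb C$ such that*
$$\mathbb P\big(\Omega\cap\{|y-m|>\tau\lambda\}\big)\le4e^{-\tau^2/4}.$$

*Proof.* Extend the real and imaginary parts to $\lambda$-Lipschitz functions on the whole space. By Gaussian concentration, each deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2\lambda^2}$. Take $s=\tau\lambda/\sqrt2$. ∎

**Theorem 5.1.** *There is a polylogarithmic $\Lambda\ge1$, depending only on $n,L,T,\kappa,\beta_0$, with the following property. Let each layer have at most $n$ branches, of either kind. Let $a$ be a real multiplier vector with $|a|\le2$, and let $V$ be a complex subspace of multiplier vectors with $\dim V\le2$. There is an overwhelming event $\Omega$ such that, for all $c\in a+V$ with $|c-a|<1/\Lambda$:*

*i) on $\Omega$, the run is $\Lambda$-regular and holomorphic in $c$;*

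*ii) the observable is $(\Lambda/\sqrt n)$-Lipschitz on $\Omega$ as a function of $\omega$.*

*In the polynomial case the same holds for $|c-a|<2$, without the condition on imaginary parts.*

*Proof.* Let $\mathcal B(\rho)=\{c\in a+V:|c-a|<\rho\}$. Call a family of $n^{O(1)}$ vectors *controlled* if there are an overwhelming event $\Omega$ and polylogarithmic $\Lambda$ and $1/\rho$ such that each vector $u$ of the family, for $\omega\in\Omega$, is defined and holomorphic on $\mathcal B(\rho)$, and
$$\|u(c,\omega)\|_\infty\le\Lambda,\qquad|u(c,\omega)-u(c,\tilde\omega)|\le\Lambda|\omega-\tilde\omega| \tag{6}$$
for $c\in\mathcal B(\rho)$ and $\omega,\tilde\omega\in\Omega$. We show that one round preserves control. Each step may enlarge $\Lambda$ and shrink $\rho$ and $\Omega$. This happens $O(1)$ times in total, with bounds independent of the number of branches.

*Step 1: initial bounds.* Start with a constant radius $\rho$, so that $|c|=O(1)$. With overwhelming probability, all entries of the initial $\alpha,\theta^l$ and of all vectors $d,e,Fg,\bar Fg$ have modulus at most $\tau$. These vectors are 1-Lipschitz in $\omega$, so they are controlled, as are the inputs. The entries of $\Pi^l(c)$ have modulus at most $|c|^2\tau^4$.

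For fixed $n\times n$ matrices $M_k$ and independent standard Gaussians $\xi_k$, Tropp's inequality [22] states that
$$\mathbb P\Big(\Big\|\sum_k\xi_kM_k\Big\|\ge s\Big)\le2ne^{-s^2/2v},\qquad v=\max\Big(\Big\|\sum_kM_kM_k^*\Big\|,\Big\|\sum_kM_k^*M_k\Big\|\Big).$$
Condition on diagonals bounded by $\tau$. For real $b$ with $|b|\le2$, the matrix $W_0^l(b)$ is such a series with $v\le4\tau^4$. Thus $\|W_0^l(b)\|\le2\tau^3$ with overwhelming probability. Apply this to $a$ and to the real and imaginary parts of an orthonormal basis of $V$. By linearity,
$$\|W^l_0(c)\|=O(\tau^3)\quad\text{throughout }\mathcal B(\rho). \tag{7}$$

*Step 2: operations (O1) and (O2).* The operations (O1) preserve control. For products, use
$$|u\circ v-\tilde u\circ\tilde v|\le\|u\|_\infty|v-\tilde v|+\|\tilde v\|_\infty|u-\tilde u|.$$

Let $u$ be a controlled argument of (O2). It is real at $c=a$, and the Schwarz lemma gives $\|u(c)-u(a)\|_\infty\le2\Lambda|c-a|/\rho$. Divide $\rho$ by $2\Lambda\log^3n$. The entries of $u$ then lie in the convex set
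$$\{z:|z|\le\Lambda,\ |\mathrm{Im}\,z|\le\log^{-3}n\}.$$
On this set the applied function and, by Cauchy's estimate, its derivative are polylogarithmically bounded. So the result is controlled. For a polynomial, no reduction of $\rho$ is needed.

*Step 3: from a Euclidean bound to an entrywise bound.* Suppose $y$ meets all the requirements of control, except that we know only $|y|\le\Lambda\sqrt n$ in place of $\|y\|_\infty\le\Lambda$. Set $y=0$ where it is undefined. We claim that $y$ is controlled if, for each fixed $c$, it has the same law as $-y$ or the same law as $Sy$.

Fix $c$ and a coordinate $i$. By Lemma 5.1, $|y_i-m|\le\tau\Lambda$ with overwhelming probability, for some constant $m$.

- If $y$ and $-y$ have the same law, then also $|y_i+m|\le\tau\Lambda$ with overwhelming probability. Hence $|m|\le\tau\Lambda$.
- If $y$ and $Sy$ have the same law, the coordinates are identically distributed. On $\Omega$, at most $n/4$ of them exceed $2\Lambda$ in modulus. Hence $\mathbb P(|y_i|>2\Lambda)\le\frac14+\mathbb P(\Omega^c)$, and $|m|\le(\tau+2)\Lambda$.

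In either case $|y_i|\le(2\tau+2)\Lambda$ with overwhelming probability. Take a union bound over $i$ and over a $(\rho/n)$-net of $\mathcal B(\rho/2)$ with $O(n^4)$ points. By Cauchy's estimate, $y_i$ is $(2\Lambda\sqrt n/\rho)$-Lipschitz in $c$ on that ball. The bound thus extends from the net to the ball with an additional $2\Lambda$. This proves the claim, with $\rho$ halved.

*Step 4: Fourier transforms and operation (O4).* Fix a circulant branch. The map $(D,E)\mapsto(-D,-E)$ preserves the law of $\omega$ and fixes both $X$ and $\Pi$. It therefore fixes every vector of the run, and the set on which that vector is defined. Since $F$ is unitary, Step 3 shows that $Fv$ and $\bar Fv$ are controlled whenever $v$ is controlled and odd under this map.

Let $p,q,u$ be controlled vectors of the run. The vectors $Dp,Eq,Eu$ are controlled and odd, so their transforms are too. The product of three odd vectors is odd, so the right side of (3) is controlled. By (1), the vector $CEu$ is controlled as well. The transposed expressions are treated in the same way.

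For a dense branch, the term corresponding to (3) is $p\,(q^Tu/n)$, which is covered by (O1). Summing over branches preserves control because $\sum_j|c_j^2|=O(1)$. This handles (O4).

*Step 5: operation (O3).* Let $y=W_0u$ with $u$ controlled. By (7), $|y|=\tilde O(\sqrt n)$. Let a tilde denote evaluation at $\tilde\omega$. Then
$$y-\tilde y=\tilde W_0(u-\tilde u)+\sum_jc_j(X_j-\tilde X_j)u .$$
The first term is bounded by (6) and (7). For a circulant branch,
$$(X-\tilde X)u=(D-\tilde D)CEu+\tilde D(C-\tilde C)Eu+\tilde D\tilde C(E-\tilde E)u .$$
By (1), its norm is at most
$$\|CEu\|_\infty|d-\tilde d|+\tau\|FEu\|_\infty|g-\tilde g|+\tau^2\|u\|_\infty|e-\tilde e| .$$
All three coefficients are polylogarithmic by Step 4. For a dense branch, the norm is at most $\|u\|_\infty$ times the Frobenius norm of $\sqrt n(X-\tilde X)$. Different branches use disjoint coordinates of $\omega$. By Cauchy–Schwarz, the sum over $j$ thus has norm at most $\tilde O(1)\,|c|\,|\omega-\tilde\omega|$. The same estimates hold for $W_0^Tu$.

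It remains to verify a symmetry for Step 3. The vector $y$ is indexed by the neurons of some hidden layer $l$. Relabel these neurons cyclically, as follows.

- In layer $l$, replace $\theta^l$ by $S\theta^l$ and each $X$ by $SX$. For a circulant branch, this means $(D,C)\mapsto(SDS^{-1},SC)$.
- In layer $l+1$, replace each $X$ by $XS^{-1}$. For a circulant branch, this means $(C,E)\mapsto(CS^{-1},SES^{-1})$. If $l=L$, replace $\alpha$ by $S\alpha$ instead.

This permutes the coordinates of $\omega$. By (2), the new operators satisfy $\Pi^l_{\rm new}(SM)=S\,\Pi^l(M)$ and $\Pi^{l+1}_{\rm new}(MS^{-1})=\Pi^{l+1}(M)S^{-1}$. By induction along the run, all vectors indexed by layer $l$ are shifted and all others are unchanged. So $y$ and $Sy$ have the same law, and $y$ is controlled.

After $O(1)$ rounds the whole run is controlled, and (i) follows on enlarging $\Lambda$. An observable is represented by a constant vector, so (6) gives (ii). In the polynomial case, $\rho$ is only halved $O(1)$ times. A large enough constant initial radius then leaves a final radius of at least two. ∎

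Because $\Lambda$ does not depend on the number of branches, we can now choose that number large in terms of $\Lambda$.

**Theorem 5.2 (Training Equivalence Theorem for LDR Neural Networks).** *There are $\beta$ and $n_0$, depending only on $L,T,\kappa,\beta_0$, with the following property. For every $n\ge n_0$ there are $R\le\log^\beta n$ multipliers, independent of the data, such that for every observable $f$, with overwhelming probability, the LDR run is $(\log^\beta n)$-regular and*
$$\big|f^{\rm LDR}-f^{\rm dense}\big|\le\frac{\log^\beta n}{\sqrt n}.$$
*The two initializations may be independent or coupled in any way.*

*Proof.* Take $\Lambda$ from Theorem 5.1 and set
$$K=\lceil\log n\rceil,\qquad J=\lceil64K^2\Lambda^4\rceil,\qquad N=\lceil16\Lambda^2\log^2n\rceil,\qquad\zeta_0=N^{-1/2}.$$
Lemma 4.1 gives $\gamma$ with $|\mathrm{Im}\,\gamma|\le1/(2\Lambda)$. The multipliers of the LDR network are $N$ copies of $\zeta_0\gamma$, so $R=N(J+K)$ is polylogarithmic.

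*Intermediate networks.* Give each layer $N$ groups of $J+K$ circulant branches, and $N$ dense branches. For large $n$ this is at most $n$ branches. Let $c^{(m)}$ equal $\zeta_0\gamma$ on each of the first $m$ groups, $\zeta_0$ on each of the last $N-m$ dense branches, and zero elsewhere. Then $c^{(0)}$ gives dense training and $c^{(N)}$ gives LDR training.

Let $\hat f(c)=f(c)$ if the run at $c$ is $\Lambda$-regular, and $\hat f(c)=0$ otherwise. We show that
$$\big|\mathbb E\hat f(c^{(m)})-\mathbb E\hat f(c^{(m-1)})\big|\le4\Lambda\,n^{-2\log\log n}. \tag{8}$$
Write $c^{(m)}=b+\zeta_0v$ and $c^{(m-1)}=b+\zeta_0v'$. Here $v$ is $\gamma$ on the $m$-th group, and $v'$ is the unit vector on the $m$-th dense branch. The supports of $b,v,v'$ are disjoint. Therefore
$$W_0(b+\zeta v)=W_0(b)+\zeta W_0(v),\qquad\Pi(b+\zeta v)=\Pi(b)+\zeta^2\,\Pi(v), \tag{9}$$
and likewise for $v'$.

*The Taylor coefficients agree in expectation.* Let $\mathcal R$ be the event that the run at $b$ is $\Lambda$-regular. On $\mathcal R$, each of the $O(1)$ rounds amplifies a small entrywise perturbation by at most $n^{O(1)}$. So there is a constant $\beta_1$ such that $f$, as a function of the entries of $(W_0,\Pi)$, is holomorphic and bounded by $\Lambda+1$ on the polydisc of radius $n^{-\beta_1}$ about $(W_0(b),\Pi(b))$.

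Let $P_k$ be the part of weighted degree $k$ of its Taylor series there, and set $P_k=0$ off $\mathcal R$. By (9), on $\mathcal R$ the coefficient of $\zeta^k$ in $f(b+\zeta v)$ is
$$A_k=P_k(W_0(v),\Pi(v)).$$
Define $A_k'$ from $v'$ in the same way.

Let $Y$ be one plus the largest modulus of an entry of $W_0(v)$ or $\Pi(v)$. Cauchy's estimate gives $|A_k|\le(\Lambda+1)(n^{\beta_1}Y)^k$. Since $Y\le n^{O(1)}(1+\|\omega\|_\infty)^4$, Gaussian moment bounds give
$$\mathbb E|A_k|^2\le n^{O(K)}=e^{O(\log^2n)}\qquad(k\le2K), \tag{10}$$
and the same holds for $A_k'$. The coefficients of $P_k$, including the indicator of $\mathcal R$, are independent of the branches in the supports of $v$ and $v'$. Conditioning on these coefficients and applying Theorem 4.1 yields
$$\mathbb EA_k=\mathbb EA'_k\qquad(k\le2K). \tag{11}$$

*The remainder is negligible.* Apply Theorem 5.1 with $a=\mathrm{Re}\,b$ and $V=\mathrm{span}_{\mathbb C}(\mathrm{Im}\,b,v)$. We have $|a|\le\sqrt2$. For $|\zeta|\le1/(4\Lambda)$,
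$$|b+\zeta v-a|\le\frac1{2\Lambda}+\frac{\sqrt2}{4\Lambda}<\frac1\Lambda .$$
On an overwhelming event $\Omega\subseteq\mathcal R$, the function $\zeta\mapsto f(b+\zeta v)$ is therefore holomorphic and bounded by $\Lambda$ on this disc. Its value at $\zeta_0$ is $\hat f(c^{(m)})$. Since $4\Lambda\zeta_0\le1/\log n$, on $\Omega$ we have
$$\Big|\hat f(c^{(m)})-\sum_{k\le2K}A_k\zeta_0^k\Big|\le\Lambda\sum_{k>2K}(\log n)^{-k}\le\Lambda\,n^{-2\log\log n}.$$
By (10), the bound $|\hat f|\le\Lambda$ and Cauchy–Schwarz, the complement of $\Omega$ contributes at most $e^{O(\log^2n)-(\log^4n)/8}$ to the expectation of the left side. The same argument applies to $v'$. Together with (11), this proves (8).

*Concentration.* Summing (8) over $m$ gives
$$\big|\mathbb E\hat f(c^{(N)})-\mathbb E\hat f(c^{(0)})\big|\le n^{-\log\log n}. \tag{12}$$
Let $c$ be either endpoint. Apply Theorem 5.1 with $a=\mathrm{Re}\,c$ and $V=\mathrm{span}_{\mathbb C}(\mathrm{Im}\,c)$, and then Lemma 5.1. With overwhelming probability, the run is $\Lambda$-regular and $f(c)=\hat f(c)$ lies within $\tau\Lambda/\sqrt n$ of a constant. Since $|\hat f|\le\Lambda$ everywhere, this constant is within $2\tau\Lambda/\sqrt n$ of $\mathbb E\hat f(c)$. By (12), the two observables differ by at most $7\tau\Lambda/\sqrt n$. Only their marginal laws were used. ∎

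**Theorem 5.3.** *In the polynomial case, the $R=O(1)$ multipliers of Corollary 4.1 give $|f^{\rm LDR}-f^{\rm dense}|=\tilde O(n^{-1/2})$ with overwhelming probability.*

*Proof.* These multipliers satisfy $|\mathrm{Re}\,c|\le2$ and $|\mathrm{Im}\,c|\le1$. By the polynomial case of Theorem 5.1 and by Lemma 5.1, each of the two observables is within $\tilde O(n^{-1/2})$ of a constant with overwhelming probability. Each is a polynomial in $\omega$ of bounded degree with second moment $n^{O(1)}$. By Cauchy–Schwarz, the constant may thus be taken to be its mean. The means agree by Corollary 4.1. ∎

## 6 Real LDR Neural Networks and Lower Bounds

Complex arithmetic is needed only during training. The trained model can be put in the form studied in [1], with real neurons and weight matrices tiled by LDR blocks.

**Theorem 6.1.** *Suppose also that $\sigma$ is bounded on $\mathbb R$, and let constants depend on this bound. The trained parameters in Theorem 5.2 determine a real network $\tilde G$ with activation $\sigma$, $L$ hidden layers and $\tilde O(n)$ parameters. It reads $R$ copies of its input, and its weight matrices consist of $n\times n$ blocks of displacement rank at most one. For every probability measure $\mu$ on $[-1,1]^n$, with overwhelming probability,*
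$$\int\big(\tilde G(x)-G_T^{\rm dense}(x)\big)^2\,\mu(dx)=\tilde O(1/n).$$

*Proof.* Let $K=\lceil\log n\rceil$. Let $\lambda_\nu$ be the value at $\mathrm i$ of the Lagrange basis polynomial for the node $\nu$ among the integers $-K,\dots,K$. Then
$$|\lambda_\nu|=\frac{\prod_{m=1}^K(1+m^2)}{|\mathrm i-\nu|\,(K+\nu)!\,(K-\nu)!}\le\prod_{m\ge1}(1+m^{-2})<4 .$$
Define
$$\tilde\sigma(z)=\sum_\nu\lambda_\nu\,\sigma(\mathrm{Re}\,z+\nu\,\mathrm{Im}\,z).$$

Suppose $|z|\le2\Lambda$ and $|\mathrm{Im}\,z|\le2\log^{-3}n$. The function $s\mapsto\sigma(\mathrm{Re}\,z+s\,\mathrm{Im}\,z)$ is holomorphic and polylogarithmically bounded for $|s|\le\frac\kappa4\log^3n$. On $|s|\le K$, its Taylor polynomial of degree $2K$ has error $\tilde O((\log n)^{-2K})$. Interpolation is exact on that polynomial, so $|\tilde\sigma(z)-\sigma(z)|\le n^{-\log\log n}$.

Replace $\sigma$ by $\tilde\sigma$ in the trained network, and let $\tilde G$ be the real part of its output. If the run with test input $x$ is $\Lambda$-regular, the trained weights have modulus $n^{O(1)}$. Induction over the layers then gives $|\tilde G(x)-\mathrm{Re}\,G_T^{\rm LDR}(x)|\le1/n$.

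To realize $\tilde G$, give each layer a group of $n$ real neurons for every pair $(j,\nu)$ with $j\le R$. This group holds $\sigma(\mathrm{Re}[(1-\mathrm i\nu)h])$, where $h$ is the complex preactivation of the modified network. The block from group $(j,\nu)$ to group $(j',\nu')$ in the next layer is
$$D_j\,\mathrm{Re}\big[(1-\mathrm i\nu')\lambda_\nu c_jC_j\big]\,E_j ,$$
and the bias of the receiving group is $\mathrm{Re}[(1-\mathrm i\nu')\theta]$. In the first layer, omit $\lambda_\nu$ and use the $j$-th copy of the input. The output weights are $\mathrm{Re}(\lambda_\nu\alpha)/n$ on the groups $(1,\nu)$, and zero elsewhere. Lemma 3.1 applies to every block.

By Theorem 5.2, Fubini's theorem and Markov's inequality, with overwhelming probability the difference $\tilde G-G_T^{\rm dense}$ is $\tilde O(n^{-1/2})$ outside a set of $\mu$-measure at most $1/n$. On that set both functions are $\tilde O(1)$, because $\sigma$ is bounded and both trained vectors $\alpha$ have polylogarithmic entries with overwhelming probability. ∎

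For the lower bounds we take $L=1$, $\sigma(z)=z$, $\varphi(z)=-z$, unit step sizes and a single training input $x$. We use the Gap-Hamming theorem [23]: if two parties hold $u,v\in\{\pm1\}^m$ with $|u^Tv|\ge\sqrt m$, then finding the sign of $u^Tv$ with probability $2/3$ requires $\Omega(m)$ bits of communication, even with shared randomness.

**Theorem 6.2.** *Let $\beta_2/\sqrt n\le\varepsilon\le1/3$, where $\beta_2$ is a sufficiently large absolute constant. Suppose a procedure encodes the training data as a bit string, from which it estimates $G_1^{\rm dense}(x')$ within $\varepsilon$ with probability $0.9$, for every $x$ and $x'$. Then it needs $\Omega(\varepsilon^{-2})$ bits, even if randomness is stored for free.*

*Proof.* Put $k=1+x^Tx'/n$. In terms of the initial parameters,
$$G_1^{\rm dense}(x')=\frac1n\sum_i\big(\alpha_i+h_i(x)\big)\big(h_i(x')+k\alpha_i\big).$$
The terms are independent, with mean $2k$ and bounded variance. So this average is within $\varepsilon$ of $2k$ with probability at least $0.9$.

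Take $m=\lfloor1/(9\varepsilon^2)\rfloor$. Form $x,x'$ from $u,v$ by repeating each coordinate $\lfloor n/m\rfloor$ times and padding with zeros. Then $2k-2$ has the sign of $u^Tv$ and modulus at least $m^{-1/2}\ge3\varepsilon$. Sending the encoding of $x$ therefore solves the Gap-Hamming problem with probability at least $0.8$. ∎

Accuracy $\tilde O(n^{-1/2})$ thus requires $\tilde\Omega(n)$ bits. Theorem 5.2 attains this, since on a regular run the trained parameters can be rounded to $O(\log n)$ bits each while changing the prediction by at most $1/n$.

**Theorem 6.3.** *Let $x=(1,\dots,1)$ and $\sum_jc_j^2=1$. There is $v_n\ge2$, depending only on $n$, such that*
$$\mathbb E\,G_2^{\rm LDR}(x)-\mathbb E\,G_2^{\rm dense}(x)=4v_n\sum_{j=1}^Rc_j^4 .$$
*For real multipliers this is at least $8/R$, so the accuracy of Theorem 5.2 requires $R=\tilde\Omega(\sqrt n)$.*

*Proof.* Put
$$Q_j=\frac1n\sum_s(D_jS^sE_jx)(D_jS^sE_jx)^T,\qquad P=I+\sum_jc_j^2Q_j .$$
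The $Q_j$ are independent real symmetric matrices with mean $I$. Training at $x$ reads $\alpha_{t+1}=\alpha_t+h_t$ and $h_{t+1}=h_t+P\alpha_t$. Hence
$$\alpha_2=(I+P)\alpha_0+2h_0,\qquad h_2=2P\alpha_0+(I+P)h_0 .$$
Given the diagonals, $h_0$ is independent of $\alpha_0$ and $\mathbb E\,h_0h_0^T=P$. It follows that $\mathbb E\,G_2=\frac4n\mathbb E\,\mathrm{tr}(P+P^2)$. The dense network obeys the same formula with $P=2I$.

Subtracting gives the identity with $v_n=\frac1n\mathbb E\,\mathrm{tr}(Q_1-I)^2$. Each diagonal entry of $Q_1$ is $d_i^2|e|^2/n$, which has mean one and second moment at least three. So $v_n\ge2$.

For real multipliers, $\sum_jc_j^4\ge1/R$. If $R\le n$, the proof of Theorem 5.3 shows that both predictions lie within $\tilde O(n^{-1/2})$ of their means with overwhelming probability. The last claim follows. ∎

## 7 Conclusion

For fixed depth and a fixed number of steps, an LDR network of near-linear size, trained from scratch, learns the same predictions and feature kernels as the dense network of equal width. Up to logarithms, the error is the dense network's own dependence on its random seed, and the storage cannot be improved. The interference caused by weight sharing is removed by a fixed choice of complex multipliers.

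The result is asymptotic, and the logarithmic exponent given by our proof grows rapidly with depth and with the number of steps. We have not treated ReLU activations or training horizons that grow with the width.

## References

[1] L. Zhao, S. Liao, Y. Wang, Z. Li, J. Tang, V. Pan, B. Yuan. Theoretical properties for neural networks with weight matrices of low displacement rank. arXiv:1703.00144, 2017.

[2] Y. Cheng et al. An exploration of parameter redundancy in deep networks with circulant projections. ICCV, 2015.

[3] V. Sindhwani, T. Sainath, S. Kumar. Structured transforms for small-footprint deep learning. NeurIPS, 2015.

[4] A. Thomas, A. Gu, T. Dao, A. Rudra, C. Ré. Learning compressed transforms with low displacement rank. NeurIPS, 2018.

[5] A. Araujo, B. Negrevergne, Y. Chevaleyre, J. Atif. Understanding and training deep diagonal circulant neural networks. arXiv:1901.10255, 2019.

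[6] T. Dao et al. Kaleidoscope: an efficient, learnable representation for all structured linear maps. ICLR, 2020.

[7] Q. Le, T. Sarlós, A. Smola. Fastfood: approximating kernel expansions in loglinear time. ICML, 2013.

[8] S. Qiu, A. Potapczynski, M. Finzi, M. Goldblum, A. G. Wilson. Compute better spent: replacing dense layers with structured matrices. ICML, 2024.

[9] G. Yang, E. Hu. Tensor programs IV: feature learning in infinite-width neural networks. ICML, 2021.

[10] E. Golikov, G. Yang. Non-Gaussian tensor programs. NeurIPS, 2022.

[11] R. Dudeja, Y. M. Lu, S. Sen. Universality of approximate message passing with semirandom matrices. Annals of Probability, 2023.

[12] N. Gorini, C. Jones, D. Kunisky, L. Pesenti. Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729, 2026.

[13] E. Mosig García. Quantitative limits of tensor programs for backward passes and gradient descent. arXiv:2612.37191, 2026.

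[14] L.-P. Chaintron, L. Chizat, J. Maass. ResNets of all shapes and sizes: convergence of training dynamics in the large-scale limit. arXiv:2603.18168, 2026.

[15] Y. M. Lu. Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. IEEE Transactions on Information Theory, 2021.

[16] H.-Y. Wang, D. Luo, T. Poggio, I. Chuang, L. Ziyin. A universal compression theory: lottery ticket hypothesis and superpolynomial scaling laws. Preprint, 2025.

[17] L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. Communications in Statistics: Theory and Methods, 1989.

[18] D. Kane, J. Nelson, E. Porat, D. Woodruff. Fast moment estimation in data streams in optimal space. STOC, 2011.

[19] F. Castella, P. Chartier, S. Descombes, G. Vilmart. Splitting methods with complex times for parabolic equations. BIT Numerical Mathematics, 2009.

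[20] D. Kane. A small PRG for polynomial threshold functions of Gaussians. FOCS, 2011.

[21] Z. Kelley, R. Meka. Random restrictions and PRGs for PTFs in Gaussian space. CCC, 2022.

[22] J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.

[23] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM Journal on Computing, 2012.
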